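\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{An Elementary Proof of Existence and Uniqueness for\\ Battery-Charging Mean Field Games with Monotone Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Al Dandachly, Gao and Malham\'e on price-coordinated battery charging: the forward-backward equations of their Mean Field Game (MFG) have exactly one solution, for every continuous nondecreasing price function and every finite horizon. The reference signals are taken to be bounded or, more generally, to satisfy an integrability condition that the original proof uses implicitly. We take the feedforward term of the control as the unknown. One integration by parts shows that the resulting response map is dissipative. Uniqueness is then immediate, and existence follows because running averages of the responses form a Cauchy sequence. The proof needs no auxiliary control problem, minimum principle, compactness argument or outside fixed-point theorem.
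\end{abstract}

\section{INTRODUCTION}

A price that rises with demand allows a grid operator to coordinate many batteries without controlling any of them. MFG theory \cite{LL,HMC} describes the equilibrium of such a population through a forward equation for its state and a backward equation for the agents' response. In the model of Al Dandachly, Gao and Malham\'e \cite{AGM}, these equations form a nonlinear two-point boundary value problem (TPBVP). Their main result \cite[Thm.~1]{AGM} is that it is uniquely solvable, with no Lipschitz, growth or smallness condition on the price.

The proof in \cite{AGM} builds an auxiliary control problem from a primitive of the price. It shows that the cost is strictly convex and coercive, and obtains a minimizer from an existence theorem that rests on weak compactness. It then applies Pontryagin's principle, argues that the resulting conditions are also sufficient, and converts them to the TPBVP and back through the Riccati equation.

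We work on the TPBVP itself, using two classical ideas. The first is to pair the difference of two forward solutions with the difference of two backward solutions. This is the uniqueness argument of Lasry and Lions \cite{LL}, and it underlies the theory of monotone forward-backward equations with Lipschitz coefficients \cite{HP,PW}. The second is that monotonicity also yields existence, as shown by Minty \cite{Minty} and, for integral equations without growth conditions, by Br\'ezis and Browder \cite{BB}. We prove the case we need directly, using an averaging iteration of Bruck \cite{Bruck}. Related iterations for MFGs include fictitious play \cite{CH,Mey2} and extragradient methods \cite{Mey1}.

\textbf{Contribution}: First, we show that the TPBVP is the fixed-point equation of a dissipative map, so that the auxiliary problem, its optimality conditions and the change of variables can all be dropped. Second, we solve this equation using only the Cauchy--Schwarz inequality and the completeness of $L^2$. The only other tools are variation of constants and dominated convergence. Third, the proof is constructive: its iterates approximate the mean field uniformly with error $O(n^{-1/2})$. All results concern the infinite-population equations under Assumptions~\ref{a:ref} and~\ref{a:price} below. Remark~\ref{r:end} explains the integrability condition in Assumption~\ref{a:ref}.

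\textbf{Notation}: $L^1$, $L^2$ and $C$ are the spaces of integrable, square-integrable and continuous functions on $[0,T]$, with their usual norms. We write $|\cdot|$ for the Euclidean norm, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,T];\R)$. We set $e_2=(0,1)^\top$.

\section{Model and Problem Formulation}

We recall the setting of \cite{AGM}. The state $x=(x_1,x_2)^\top$ of an agent consists of its stored energy and its charging power, and its control $u$ is the ramp rate:
\[
dx=(Ax+Bu+f)\,dt+\Sigma\,dW,\qquad
A=\begin{bmatrix}0&\kappa\\0&0\end{bmatrix},\quad B=e_2,\quad
f(t)=\begin{bmatrix}-b(t)\\0\end{bmatrix}.
\]
Here $\kappa\in(0,1)$, the drain $b$ is piecewise continuous on $[0,T]$, $W$ is a Brownian motion, and the initial state has mean $\bar x_0$. Given a price $p$, the agent minimizes the expectation of
\[
\int_0^T\Big(\tfrac12(x-r_x)^\top Q(x-r_x)+p\,x_2+\tfrac12Ru^2\Big)dt
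+\tfrac12\big(x(T)-r_x(T)\big)^\top Q_T\big(x(T)-r_x(T)\big),
\]
where $Q,Q_T\ge0$ and $R>0$. In equilibrium $p=\alpha(\bar x_2-r_g)$, where $\bar x$ is the mean state and $r_g$ is the grid's target.

\begin{assumption}\label{a:ref}
The functions $r_x$ and $r_g$ are continuous on $[0,T)$, and $\alpha(c-r_g)e_2-Qr_x\in L^1$ for every constant $c\in\R$.
\end{assumption}

\begin{assumption}\label{a:price}
The function $\alpha:\R\to\R$ is continuous and nondecreasing.
\end{assumption}

The integrability condition is automatic when the references are bounded, and a jump at $T$ is allowed.

\subsection{The Equilibrium TPBVP}

Let $P$ be the solution on $[0,T]$ of the standard Riccati equation
\[
-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T)=Q_T.
\]
It is continuous and symmetric \cite[Ch.~6]{YZ}, and we use nothing else about it. Put
\[
\Acl(t)=A-BR^{-1}B^\top P(t),\qquad
h(t,c)=\alpha\big(c-r_g(t)\big)e_2+P(t)f(t)-Qr_x(t).
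\]
The equilibrium feedback in \cite{AGM} is $u=-R^{-1}B^\top(Px+s)$, where $(\bar x,s)$ solves the TPBVP \cite[(24)--(27)]{AGM}:
\begin{align}
\dot{\bar x}&=\Acl\bar x-BR^{-1}B^\top s+f, & \bar x(0)&=\bar x_0,\label{e:x}\\
-\dot s&=\Acl^\top s+h(t,\bar x_2), & s(T)&=-Q_Tr_x(T).\label{e:s}
\end{align}
Since $f$ may jump, a solution means a pair of absolutely continuous functions on $[0,T]$ that meets the boundary conditions and satisfies the equations almost everywhere.

\section{Mean Field Game Equilibrium}

\subsection{The Response Map}

Our unknown is the feedforward term $v=-R^{-1}B^\top s$. Given $v\in L^2$, solve in turn the two linear equations
\begin{align}
\dot x^v&=\Acl x^v+Bv+f, & x^v(0)&=\bar x_0,\label{e:xv}\\
-\dot s^v&=\Acl^\top s^v+h(t,x_2^v), & s^v(T)&=-Q_Tr_x(T),\label{e:sv}
\end{align}
and define the response $\Gamma v=-R^{-1}B^\top s^v$.

\begin{lemma}[Dissipativity]\label{l:diss}
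Under Assumptions~\ref{a:ref} and~\ref{a:price}, the map $\Gamma:L^2\to L^2$ is well defined, continuous and bounded on bounded sets, and
\begin{equation}\label{e:diss}
\ip{\Gamma v-\Gamma w}{v-w}\le0\qquad\text{for all }v,w\in L^2.
\end{equation}
\end{lemma}

\begin{proof}
By variation of constants, each of \eqref{e:xv} and \eqref{e:sv} has a unique solution for every integrable forcing term, and the map from forcing to solution is Lipschitz from $L^1$ to $C$. In particular, for $v$ in a bounded set there is a constant $M$ with $|x_2^v|\le M$. Since $\alpha$ is monotone, $h(t,x_2^v(t))$ lies on the segment from $h(t,-M)$ to $h(t,M)$, so
\begin{equation}\label{e:dom}
|h(\cdot,x_2^v)|\le|h(\cdot,-M)|+|h(\cdot,M)|\in L^1 .
\end{equation}
Hence $\Gamma$ is well defined and bounded on bounded sets. If $v_n\to v$ in $L^2$, then $x^{v_n}\to x^v$ in $C$. Dominated convergence gives $h(\cdot,x_2^{v_n})\to h(\cdot,x_2^v)$ in $L^1$, so $s^{v_n}\to s^v$ in $C$. Thus $\Gamma$ is continuous.

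Let $\xi=x^v-x^w$ and $\eta=s^v-s^w$. In the derivative of $\eta^\top\xi$ the terms containing $\Acl$ cancel, leaving
\[
\frac{d}{dt}\,\eta^\top\xi
=\eta^\top B(v-w)-\big[\alpha(x_2^v-r_g)-\alpha(x_2^w-r_g)\big](x_2^v-x_2^w)
\le-R\,(\Gamma v-\Gamma w)(v-w).
\]
The left side integrates to zero because $\xi(0)=0$ and $\eta(T)=0$. This proves \eqref{e:diss}.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{lemma}[Fixed Point by Averaging]\label{l:fix}
A continuous map $\Gamma:L^2\to L^2$ that is bounded on bounded sets and satisfies \eqref{e:diss} has exactly one fixed point.
\end{lemma}

\begin{proof}
For two fixed points, \eqref{e:diss} reads $\|v-w\|^2\le0$, which gives uniqueness.

Let $\rho=\|\Gamma(0)\|+1$, let $L\ge\rho$ bound $\|\Gamma v\|$ on the ball $\|v\|\le\rho$, and fix an integer $n_0\ge L^2$. Define
\begin{equation}\label{e:avg}
v_{n_0}=0,\qquad (n+1)v_{n+1}=nv_n+\Gamma v_n\quad(n\ge n_0).
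\end{equation}

\emph{The sequence stays in the ball.} If $\|v_n\|\le\rho$, then \eqref{e:diss} gives $\ip{\Gamma v_n}{v_n}\le\ip{\Gamma(0)}{v_n}\le(\rho-1)\rho\le\rho^2-1$. Squaring \eqref{e:avg},
\[
(n+1)^2\|v_{n+1}\|^2\le n^2\rho^2+2n(\rho^2-1)+L^2\le(n+1)^2\rho^2 .
\]
By induction $\|v_n\|\le\rho$ for all $n\ge n_0$. Consequently $\|\Gamma v_n\|\le L$ and $\|v_{n+1}-v_n\|\le2L/(n+1)$.

\emph{The sequence is Cauchy.} Fix an integer $k\ge1$ and put $E_n=n(v_n-v_{kn})$. By \eqref{e:avg},
\[
E_{n+1}=E_n+\frac1k\sum_{j=kn}^{kn+k-1}(\Gamma v_n-\Gamma v_j).
\]
Each summand has norm at most $2L$. Also $\|v_j-v_{kn}\|\le2L/n$, since these points are separated by fewer than $k$ steps of length at most $2L/(kn)$. Writing $E_n=n(v_n-v_j)+n(v_j-v_{kn})$ and applying \eqref{e:diss} to the first part, we get
\[
\ip{\Gamma v_n-\Gamma v_j}{E_n}\le n\ip{\Gamma v_n-\Gamma v_j}{v_j-v_{kn}}\le4L^2 .
\]
Therefore $\|E_{n+1}\|^2\le\|E_n\|^2+8L^2+4L^2$. Since $\|E_{n_0}\|\le n_0L$, it follows that $\|E_n\|^2\le K^2n$, where $K=L\sqrt{n_0+12}$. That is,
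\begin{equation}\label{e:rate}
\|v_n-v_{kn}\|\le K/\sqrt n\qquad\text{for all }n\ge n_0,\ k\ge1.
\end{equation}
Comparing both $v_m$ and $v_n$ with $v_{mn}$ gives $\|v_m-v_n\|\le K/\sqrt m+K/\sqrt n$. So $v_n$ converges to some $v^*\in L^2$.

\emph{The limit is a fixed point.} By continuity $\Gamma v_j\to\Gamma v^*$, so the averages $v_n=\frac1n\sum_{j=n_0}^{n-1}\Gamma v_j$ also tend to $\Gamma v^*$. Hence $v^*=\Gamma v^*$.
\end{proof}

\begin{theorem}[Unique Solvability of the TPBVP]\label{t:main}
Let Assumptions~\ref{a:ref} and~\ref{a:price} hold on a horizon $0<T<\infty$. Then \eqref{e:x}--\eqref{e:s} has exactly one solution $(\bar x,s)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:diss} and~\ref{l:fix}, $\Gamma$ has a unique fixed point $v^*$. Substituting $v^*=-R^{-1}B^\top s^{v^*}$ in \eqref{e:xv} shows that $(x^{v^*},s^{v^*})$ solves \eqref{e:x}--\eqref{e:s}. Conversely, any solution $(\bar x,s)$ satisfies \eqref{e:xv}--\eqref{e:sv} with $v=-R^{-1}B^\top s\in L^2$. Thus $(\bar x,s)=(x^v,s^v)$ and $\Gamma v=v$, so $v=v^*$.
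\end{proof}

The proof is now complete, and it does not depend on the following remarks.

\begin{remark}[Origin and rate of the iteration]
Lemma~\ref{l:fix} is a special case of Minty's theorem \cite{Minty}. Bruck \cite{Bruck} showed that iterations of the form \eqref{e:avg} approach an existing solution at the rate $n^{-1/2}$. Crandall and Pazy \cite{CP} obtained solvability itself from discrete approximations, and the comparison of two step sizes is in the spirit of Crandall and Liggett \cite{CL}. Here, comparing $v_n$ with $v_{kn}$ gives existence and the rate together. Letting $k\to\infty$ in \eqref{e:rate} yields $\|v_n-v^*\|\le K/\sqrt n$, and hence $\max_t|x^{v_n}(t)-\bar x(t)|=O(n^{-1/2})$. Each iteration solves two linear differential equations.
\end{remark}

\begin{remark}[A shortcut by compactness]
A reader willing to use Schaefer's theorem can skip the existence part of Lemma~\ref{l:fix}. That theorem \cite[\S9.2.2]{Evans} says that a continuous self-map $\Gamma$ of a Banach space, taking bounded sets to relatively compact sets, has a fixed point if the solutions of $v=\theta\Gamma v$, $0\le\theta\le1$, form a bounded set. For $v$ in a bounded set, \eqref{e:sv} and \eqref{e:dom} make the functions $s^v$ uniformly bounded and equicontinuous, so the Arzel\`a--Ascoli theorem gives the compactness. If $v=\theta\Gamma v$, then \eqref{e:diss} gives $\|v\|^2=\theta\ip{\Gamma v}{v}\le\|\Gamma(0)\|\,\|v\|$, which is the required bound.
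\end{remark}

\begin{remark}[The references near $T$]\label{r:end}
Assumption~1 of \cite{AGM} mentions only continuity on $[0,T)$. Read literally, it allows references for which no solution exists. Take $\alpha(d)=d$, $r_x=0$ and $r_g(t)=1/(T-t)$. A solution continuous on $[0,T]$ would satisfy $\dot s_2=1/(T-t)+O(1)$, which is impossible. Some condition at $T$ must therefore be understood.

Ours covers every case to which the proof in \cite{AGM} applies. That proof treats its auxiliary cost as a finite integral for each $u\in L^2$. This requires $\Phi(y_2-r_g)-r_x^\top Qy\in L^1$ along every trajectory of $\dot y=Ay+Bu+f$, $y(0)=\bar x_0$, where $\Phi$ is a primitive of $\alpha$. As $(A,B)$ is controllable, we can steer $y$ to any point $(a,c)$ at time $T/2$ and then set $u=0$, so that $y_2=c$ on $[T/2,T]$. Varying $a$ shows that $(Qr_x)_1\in L^1$. It follows that $\psi_c=\Phi(c-r_g)-c\,(Qr_x)_2\in L^1$ for every $c$. By convexity of $\Phi$,
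\[
\psi_c-\psi_{c-1}\le\alpha(c-r_g)-(Qr_x)_2\le\psi_{c+1}-\psi_c .
\]
So both components of $\alpha(c-r_g)e_2-Qr_x$ are integrable, as Assumption~\ref{a:ref} requires.
\end{remark}

\section{CONCLUSION}

Under Assumptions~\ref{a:ref} and~\ref{a:price}, the unique solvability of the charging TPBVP rests on one inequality, \eqref{e:diss}. It holds because the linear parts of the forward and backward equations are adjoint and the price is nondecreasing. The same inequality gives uniqueness, keeps the averaged responses bounded, and forces them to converge, whatever the length of the horizon or the steepness of the price.

\end{document}
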